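\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{An Anderson Transition in the Count of Stationary Points of Weakly Coupled Elastic Networks on Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean number of stationary points of an elastic network with $N$-component displacements in a Gaussian random potential is given by the mean modulus of a determinant, which can be regularized by an imaginary shift $i\epsilon$. For a single site, Fyodorov found a transition at a critical mass $\mu_c$ in the limit $N\to\infty$. We show that a transition is already present at finite $N$ when many sites are coupled along an expander of bounded degree. We fix a compact range of positive masses excluding $\mu_c$, take the elastic constant small, and then take $N$ large but fixed. Below $\mu_c$ the regularized annealed complexity develops a cusp at $\epsilon=0$ as the network grows, and the soft modes of the Hessian extend over the whole network. Above $\mu_c$ there is no cusp, on any graph of bounded degree. The main step is a large deviation bound for the way a null vector divides its mass between neighbouring sites.
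\end{abstract}

The number of stationary points is a basic measure of the ruggedness of a random energy landscape. The Kac--Rice formula \cite{AW} turns its mean into a random matrix average. In this way Fyodorov \cite{F04,F05} showed that a particle in an $N$-dimensional random potential and a parabolic well of mass $\mu$ has a transition at some $\mu_c$ as $N\to\infty$. In \cite{F05} he also posed the counting problem for elastic manifolds and proposed to treat it by analogy with Anderson localization. Here we ask whether the limit $N\to\infty$ is needed for a transition. We show by example that it is not, and that the analogy identifies the order parameter.

Take a graph with $n\ge2$ sites, degrees at most $K$, and Laplacian $\Delta\ge0$. The energy functional of \cite{F05} is
\begin{equation}
{\cal H}=\frac\mu2\sum_x{\bf X}_x^2+\frac t2\sum_{\langle x,y\rangle}({\bf X}_x-{\bf X}_y)^2+\sum_xV_x({\bf X}_x),\qquad {\bf X}_x\in\mathbb R^N .
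\end{equation}
The $V_x$ are independent smooth centred Gaussian fields with covariance $Nf(|{\bf X}-{\bf X}'|^2/2N)$. We choose units with $f''(0)=1$, so that $\mu_c=1$. The Hessian at a fixed point has the law of $A+H$, where
\[
A=(\mu+t\Delta)\otimes I_N,\qquad H=\bigoplus_xH_x,\qquad H_x=W_x+\zeta_xI_N .
\]
Here $W_x$ is a GOE matrix with off-diagonal variance $1/N$, the scalar $\zeta_x$ is centred Gaussian with variance $1/N$, and all are independent. The mean number of stationary points is $\E|\det(A+H)|/\det A$.

The method suggested in \cite{F05} writes the modulus as a ratio of determinants and gives the denominator an imaginary shift. We put the same shift in the numerator, and define
\begin{equation}
Z(\epsilon)=\E|\det(A+H+i\epsilon)|,\qquad \Sigma(\epsilon)=\frac1{nN}\ln\frac{Z(\epsilon)}{\det A}.
\end{equation}
Thus $\Sigma$ is even and $\Sigma(0)$ is the annealed complexity. Let $Q_\epsilon$ be the law of the disorder reweighted by $|\det(A+H+i\epsilon)|/Z(\epsilon)$, with averages $\langle\cdot\rangle_\epsilon$. Under $Q_0$, the matrix $A+H$ is the Hessian at a stationary point drawn from the annealed ensemble. If $\lambda_j$ are the eigenvalues of $A+H$, then
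\begin{equation}
\Sigma'(\epsilon)=\langle\rho(\epsilon)\rangle_\epsilon,\qquad
\rho(s)=\frac1{nN}\sum_j\frac{s}{\lambda_j^2+s^2}.
\end{equation}
Put $\lambda_*=\min_j|\lambda_j|$, $G=(A+H+i\epsilon)^{-1}$ and $Y=-\Im G$. Given the disorder, let $\psi=(\psi_x)$ be a centred real Gaussian vector with covariance $Y$. It is a random superposition of modes, with a Lorentzian weight of width $\epsilon$ around zero.

\medskip\noindent{\bf Theorem.} {\it
Fix $K\ge3$, $0<\gamma\le1$ and $0<\delta<1/2$. There is $t_0>0$ such that for every $0<t\le t_0$ there is $N_0$ with the following property. For each $N\ge N_0$ there are $c,C,\alpha>0$, independent of the graph, of $\mu$ and of $\epsilon$, for which these statements hold.

{\rm(a)} Let $\delta\le\mu\le1-\delta$, and let the second smallest eigenvalue of $\Delta$ be at least $\gamma$. Then
\begin{equation}\label{cusp}
c\le\Sigma'(\epsilon)\le C\quad\text{for }\frac1{nN}\le\epsilon\le t^2,\qquad\qquad Q_0(\lambda_*\le C/n)\ge c .
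\end{equation}
Moreover, for all $0<\epsilon\le t^2$,
\begin{equation}\label{deloc}
\Big\langle\sum_x|\psi_x|^4\Big\rangle_\epsilon\le\frac2n\,\big\langle|\psi|^4\big\rangle_\epsilon .
\end{equation}

{\rm(b)} Let $1+\delta\le\mu\le1/\delta$. Then, with no assumption on the spectral gap,
\begin{equation}\label{nocusp}
0\le\Sigma'(\epsilon)\le C\epsilon^\alpha,\qquad Q_0(\lambda_*\le\epsilon)\le Cn\epsilon^{1+\alpha}\qquad\text{for }0<\epsilon\le t^2 .
\end{equation}}

Let $n\to\infty$ along a family of expanders, with $N$ and $t$ fixed, and then let $\epsilon\downarrow0$. The slope $\Sigma'$ stays positive in case (a) and tends to zero in case (b). The two phases can also be told apart without the regulator. In (a) the softest Hessian eigenvalue is $O(1/n)$ with probability bounded below, while in (b) $n\lambda_*\to\infty$ in probability. The bound (\ref{deloc}) is within a factor two of the value for a perfectly flat vector.

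The complexity of the elastic manifold as $N\to\infty$ was computed by Fyodorov and Le Doussal \cite{FLD}, and rigorously, on a fixed periodic lattice, by Ben Arous, Bourgade and McKenna \cite{BBM}. The chain with $N=1$ was studied in \cite{FLRT}. Kent-Dobias \cite{KD} interprets the large-$N$ transition as a breaking of supersymmetry. We know of no earlier proof of a transition of this ensemble at fixed $N$. Our order parameter is the analogue of the Banks--Casher condensate \cite{BC}. It can detect localization because the determinant suppresses localized soft modes, an effect discussed by Gurarie and Chalker \cite{GC}.

Without the weight, $A+H$ is a variant of Wegner's orbital model \cite{W79}. For that model localization is known when the hopping is small in terms of $N$ \cite{PSSS}. Equipartition of eigenvectors among a fixed number of large coupled blocks is studied in \cite{SYY}. Extended states of the Anderson model are known on trees \cite{Kl,AiW} and on random regular graphs \cite{LL}. Our argument needs no tree structure, and $n$ is arbitrarily large compared with $N$. The plan of combining an estimate on one edge with expansion is in the spirit of the work of Angel, Crawford and Kozma on reinforced walks \cite{ACK}. The edge estimate rests on the hyperbolic symmetry of Sch\"afer and Wegner \cite{SW}. Part (b) adapts the fractional moment method of Aizenman and Molchanov \cite{AM}.

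We begin with the conditional law of a few sites. Until $N$ is fixed, constants $c,C$ depend only on $K,\gamma,\delta$. Constants $c_t$ and the terms $o(N)$ may also depend on $t$. Call a complex symmetric matrix $B$ \emph{dissipative} if $\Im B\ge0$. A vector indexed by sites is identified with the corresponding block scalar matrix, but $|\cdot|$ denotes its norm as a vector. For a set $S$ of sites, Schur's formula gives
\begin{equation}\label{schur}
\det(A+H+i\epsilon)=D_S\,\det(B_S+H_S),\qquad G_{SS}=(B_S+H_S)^{-1}.
\end{equation}
Here $D_S$ and $B_S$ depend only on the disorder outside $S$, and $\Im B_S\ge\epsilon$. So under $Q_\epsilon$ the conditional law of the disorder in $S$ is its original law weighted by $|\det(B_S+H_S)|$.

Write $Z_B(J)=\E|\det(B+JH_S)|$ and $Z_B=Z_B(1)$. The covariance of the entries of $H$ is symmetric in all four indices, so Wick's formula gives $\E\det(B+JH_S)=\det B$. Insert the phase $e^{iN\zeta\cdot w/J}$ in this average and shift $\zeta$. For all $w\in\mathbb R^S$ we obtain
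\begin{equation}\label{fourier}
Z_B(J)\ge|\det(B+iw)|\,e^{-N|w|^2/2J^2}.
\end{equation}
For dissipative $B$ we have $\|(B+i)^{-1}\|\le1$, and hence
\begin{equation}\label{crude}
|\det(B+L)|\le|\det(B+i)|\,(2+\|L\|)^{N|S|}\quad\text{for every matrix }L .
\end{equation}
It follows that for $|S|\le2K+2$ the conditional weight satisfies
\begin{equation}\label{tilt}
\E\big(|\det(B+H_S)|/Z_B\big)^2\le C^N .
\end{equation}

We also need a version of Wegner's estimate \cite{W81}. Condition on everything except one diagonal entry $\omega$ of some $W_x$, in position $l$. Then $G_{ll}=1/(\omega+b)$ for a constant $b$, and the Gaussian law of $\omega$ is weighted by $|\omega+b|$. Since $\E|\omega+b|\ge c(|b|+N^{-1/2})$, the conditional density is at most $C\sqrt N$. Also $\int|\Im(\omega+b')^{-1}|\,d\omega=\pi$ for every non-real $b'$. Therefore, for all $s,\epsilon>0$,
\begin{equation}\label{wegner}
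\langle\rho(s)\rangle_\epsilon\le C\sqrt N,\qquad \langle|G_{ll}|^{3/2}\rangle_\epsilon\le CN^{3/4}.
\end{equation}

The next two lemmas show that (\ref{fourier}) is accurate on the exponential scale, and evaluate it. Let $|S|\le2$, let $B$ be dissipative, let $1/2\le J\le1$, and put $\eta=N^{-1/5}$. For $a,\zeta\in\mathbb R^S$ define
\begin{align*}
F_J(a)&=\max_{w\ge0}\Big\{\ln|\det(B+a+iw)|-\frac{N|w|^2}{2J^2}\Big\},\\
E_J(\zeta)&=\big(\E_W|\det(B+\zeta+i\eta+JW_S)|^4\big)^{1/4}.
\end{align*}
We omit the index when $J=1$. The modulus of the determinant increases with each $w_x$, and its logarithmic derivative is at most $N/w_x$. In particular every maximizer has $w_x\le1$.

\medskip\noindent{\bf Lemma 1.} {\it For all $a$ and $\zeta$, uniformly in $B$,
\begin{equation}\label{var}
\ln E_J(\zeta)\le F_J(a)+\frac{N|\zeta-a|^2}{2J^2}+CN^{4/5}.
\end{equation}
Consequently $F_J(0)\le\ln Z_B(J)\le F_J(0)+o(N)$.}

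\medskip\noindent{\it Proof.} Absorb $a$ into $B$. For $z\in\mathbb C^S$ with $\Im z_x\ge\eta$, set
\[
\ell(s,z)=\E\ln|\det(B+z+\sqrt s\,W_S)|,\qquad g_x=N^{-1}\tr\,[(B+z+\sqrt s\,W_S)^{-1}]_{xx}.
\]
The Gaussian Poincar\'e inequality gives ${\rm Var}\,g_x\le CN^{-2}\eta^{-4}$. Integration by parts then gives
\[
\partial_s\ell=-\frac N2\sum_x\Re\,(\E g_x)^2+O(\eta^{-4}).
\]
For $0<s<J^2$ consider the locally Lipschitz function
\[
\Psi(s)=\max_{\zeta,\ w\ge\eta}\Big\{\ell(s,\zeta+iw)-\frac{N|\zeta|^2}{2s}-\frac{N|w-\eta|^2}{2(J^2-s)}\Big\}.
\]
At a maximizer, $\zeta_x=s\Re\E g_x$ and $w_x-\eta=-(J^2-s)\Im\E g_x$. The terms of order $N$ in the $s$-derivative cancel, so $\Psi'=O(\eta^{-4})$ almost everywhere.

As $s\uparrow J^2$, the limit of $\Psi$ is at least $\ell(J^2,\zeta+i\eta)-N|\zeta|^2/2J^2$ for each $\zeta$. As $s\downarrow0$, the limit is the maximum of $\ln|\det(B+iw)|-N|w-\eta|^2/2J^2$ over $w\ge\eta$. This is attained with $w_x\le2$, so it is at most $F_J(0)+C\eta N$. Finally, the logarithm of the determinant is $C/\eta$-Lipschitz in the underlying standard Gaussian variables. Hence $\ln E_J(\zeta)\le\ell(J^2,\zeta+i\eta)+C\eta^{-2}$, and (\ref{var}) follows.

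The lower bound on $Z_B(J)$ is (\ref{fourier}). For the upper bound, integrate (\ref{var}) with $a=0$ over a large fixed ball in $\zeta$, and use (\ref{crude}) outside it. \hfill$\square$

\medskip
Call a matrix $(\beta,\beta')$-\emph{small} if at most $\beta N$ of its singular values exceed $\beta'$. Under sums and products the first parameters add. The second parameters add or multiply, respectively.

\medskip\noindent{\bf Lemma 2.} {\it Suppose that $B-\mu$ is $(\beta,\beta)$-small. Put $\phi(u)=(u^2-1)/2$ for $|u|\le1$ and $\phi(u)=\ln|u|$ otherwise. As $\beta\to0$,
\[
N^{-1}\big(F(a)-F(0)\big)-\sum_x\big(\phi(\mu+a_x)-\phi(\mu)\big)\to0,
\]
and every maximizer in $F_J(a)$ satisfies $w_x^2-(J^2-(\mu+a_x)^2)_+\to0$. The convergence is uniform in $N$, $B$, $J$ and bounded $\mu,a$.}

\medskip\noindent{\it Proof.} Fix a small $\kappa>0$. If $\Im z_x\ge\kappa$, then $(B+z)^{-1}-(\mu+z)^{-1}$ has norm at most $2/\kappa$ and is $(\beta,\beta/\kappa^2)$-small. Integrating its block traces in $z$ shows that, for bounded $z$,
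\[
N^{-1}\ln|\det(B+z)|={\rm const}+\sum_x\ln|\mu+z_x|+O_\kappa(\beta).
\]
Raising the components of $w$ to at least $\kappa$ lowers the expression defining $F_J$ by at most $4\kappa^2N$. The function $\ln|u+iw|-w^2/2J^2$ has its unique maximum on $w\ge0$ at $w^2=(J^2-u^2)_+$. For $J=1$ this maximum equals $\phi(u)$. Let $\beta\to0$ and then $\kappa\to0$. \hfill$\square$

\medskip
Weak coupling enters through the following fact.

\medskip\noindent{\bf Lemma 3.} {\it Let $S$ be a site or an edge, let $\partial$ be the set of its outside neighbours, and let $0<\epsilon\le t^2\le1$. Condition on the disorder outside $S\cup\partial$. For large $N$, the matrix $B_S-A_{SS}$ is $(16Kt^{1/3},3Kt^{5/3})$-small except with conditional $Q_\epsilon$-probability $e^{-c_tN^2}$.}

\medskip\noindent{\it Proof.} By (\ref{tilt}) it suffices to work with the unweighted law, and we may also condition on $\zeta$. We have
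\[
B_S-A_{SS}=i\epsilon-A_{S\partial}(B'+W_\partial)^{-1}A_{\partial S},\qquad \|A_{S\partial}\|^2\le2Kt^2,
\]
with a fixed dissipative $B'$. Put $\tau=t^{1/3}$ and $R=(B'+W_\partial+i\tau)^{-1}$. The number of singular values of $B'+W_\partial$ below $\tau$ is at most $4\tau^2\|R\|_{HS}^2\le-4\tau\Im\tr R$.

For $z\in\partial$ write $R_{zz}=(B''+W_z)^{-1}$, where $\Im B''\ge\tau$. Let $\bar R$ be its average over $W_z$, and put $\bar g=N^{-1}\tr\bar R$. Integration by parts and the Poincar\'e inequality give Pastur's equation in the form
\[
\|(B''-\bar g)\bar R-I\|\le C/(N\tau^3).
\]
Thus $v=-\Im\bar g>0$ satisfies $v\le\|\bar R\|\le2/v$, and so $-\E\Im\tr R\le2\sqrt2KN$. The trace is $C\tau^{-2}$-Lipschitz in standard Gaussian variables. Hence $-\Im\tr R\le4KN$ except with probability $e^{-c_tN^2}$. \hfill$\square$

\medskip
We now come to the main estimate. Let $S=\{x,y\}$ be an edge, let $B$ be \emph{real} symmetric, and let $M=B+JH_S$ have eigenvalues $\nu_j$ and unit eigenvectors $u_j$. For an even function $\chi$ on the unit sphere of $\mathbb R^{2N}$ set
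\begin{equation}
\Pi^B_J(\chi)=\E\sum_j\delta_{\rm Dirac}(\nu_j)\,\chi(u_j)\prod_{k\ne j}|\nu_k| .
\end{equation}
The delta function is integrated against the Gaussian variable $(\zeta_x+\zeta_y)/2$, which shifts all eigenvalues together. Carrying out this integration shows that $\Pi^B_J(\chi)$ is continuous in $B$ and $J$ when $\chi$ is continuous. With (\ref{fourier}) and (\ref{crude}) it also shows that
\begin{equation}\label{picrude}
\Pi^B_J(1)\le C^N|\det(B+i)|\le (eC)^NZ_B .
\end{equation}
For a unit vector $u=(u_x,u_y)$ write $r_x=|u_x|$ and $r_y=|u_y|$.

This measure describes derivatives of $Z_B$. If $\Im B>0$ and $v$ is real, then differentiating $|\det(M+svv^T)|=|\det M|\,|1+sv^TM^{-1}v|$ gives
\begin{equation}\label{d1}
\partial_s^2Z_{B+svv^T}(J)\big|_{s=0}=\E\,|\det M|\,(v^T\Im M^{-1}v)^2 .
\end{equation}
For real $B$, apply this to $B+is'$ and let $s'\downarrow0$. In the spectral expansion the diagonal terms contain $s'^2(\nu^2+s'^2)^{-3/2}\to2\delta_{\rm Dirac}(\nu)$, and the cross terms vanish by dominated convergence. Hence
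\begin{equation}\label{d2}
\partial_s^2Z_{B+svv^T}(J)\big|_{s=0}=2\Pi_J^B\big((v\cdot u)^4\big),\qquad
\frac{\partial Z_B(J)}{\partial(J^2)}=\frac3N\Pi_J^B(r_x^4+r_y^4).
\end{equation}
The second formula follows because the covariance of $H_x$ is $N^{-1}\E\,vv^T\otimes vv^T$, with $v$ standard Gaussian at site $x$.

\medskip\noindent{\bf Lemma 4.} {\it Fix $0<\theta<1$ and $C_0$, and let $\delta\le\mu\le1-\delta$. For every sufficiently small $t>0$ there is $c_1>0$ such that the following holds for large $N$. If $B$ is real symmetric and $B-A_{SS}$ is $(C_0t^{1/3},C_0t^{4/3})$-small, then, with ${\cal B}=\{u:|\ln(r_x/r_y)|>\theta\}$,
\begin{equation}\label{main}
\Pi^B_1({\bf 1}_{\cal B})\le e^{-c_1N}Z_B,\qquad \Pi^B_1(r_x^4+r_y^4)\ge e^{-c_1N/2}Z_B .
\end{equation}}

\noindent{\it Proof.} Here constants may depend on $\theta$ and $C_0$. Since $B_{xy}\ne0$, almost surely no eigenvector vanishes at either site. The Kac--Rice formula for the map $(u,\nu)\mapsto(M-\nu)u$ gives
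\begin{equation}\label{kr}
\Pi^B_J(\chi)=\frac12\int_{|u|=1}\chi(u)\,p_u\;\E\big[(\det{}'M)^2\,\big|\,Mu=0\big]\,du .
\end{equation}
Here $p_u$ is the density of $Mu$ at zero, and $\det'$ is the determinant on $u^\perp$. We first take $J=1$. The aim is to cancel one of the two determinants against the integral of $p_u$, with an exponentially small factor left over on ${\cal B}$.

\emph{The conditional determinant.} Condition also on $\zeta$, and put $r=(r_x,r_y)$. The condition $Mu=0$ fixes one row and one column of each $W_x$ in a suitable basis. So the conditioned matrix can be realized as $B+\zeta+\tilde W+L$. Here $\tilde W$ is an unconditioned copy of $W_S$, the rank of $L$ is at most four, and $\|L\|\le3(\|\tilde W\|+|r^{-1}(B+\zeta)u|)$. Thus
\[
|\det{}'M|\le\eta^{-1}|\det(M+i\eta)|\le\eta^{-1}(1+\|L\|/\eta)^4\,|\det(B+\zeta+\tilde W+i\eta)| .
\]
By Cauchy--Schwarz, the conditional mean of $(\det'M)^2$ is at most
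\[
N^C(1+|r^{-1}(B+\zeta)u|)^8E(\zeta)^2 .
\]
The vector $W_xu_x$ has the law of $r_xg/\sqrt N+\xi_xu_x$, where $g$ is standard Gaussian and $\xi_x$ is an independent Gaussian of variance $1/N$. Put $a=\zeta+\xi$. Using $(1+s)^8\le Ce^{s^2/2}$, we obtain
\begin{equation}\label{double}
\Pi^B_1({\bf 1}_{\cal B})\le N^C\iint(1+|a-\zeta|)^8\,e^{-\frac N2(|\zeta|^2+|a-\zeta|^2)}E(\zeta)^2\,{\cal I}(a)\,da\,d\zeta,
\end{equation}
where
\[
{\cal I}(a)=\Big(\frac N{2\pi}\Big)^N\int_{\cal B}(r_xr_y)^{-N}e^{-\frac{N-1}2|r^{-1}(B+a)u|^2}du .
\]

\emph{The integral over the null vector.} Let $w$ be a maximizer for $F(a)$, with its components raised to at least $\eta$. Raising them costs $o(N)$. Cut the range of $\ln(r_x/r_y)$ into intervals of length $1/N$, and freeze $r$ on each of them. This changes its components by factors at most $e^{1/N}$.

Put $N'=(N-1)e^{-2/N}$. On such an interval the factor $\exp(\frac N2|w|^2-\frac{N'}2|wr^{-1}u|^2)$ is at least one, so we may insert it. The integral of a centred Gaussian function over the unit sphere is at most $2N$ times its integral over $\mathbb R^{2N}$. The interval therefore contributes to ${\cal I}(a)$ at most
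\begin{equation}\label{window}
CN\,e^{N|w|^2/2}\,{\cal D}^{-1/2},\qquad
{\cal D}=\det(r^2)\det\big(w^2r^{-2}+(B+a)r^{-2}(B+a)\big).
\end{equation}
Set $\tilde B=w^{-1/2}(B+a)w^{-1/2}$, $\sigma=I_N\oplus(-I_N)$ and $h=\ln(r_x/r_y)-\frac12\ln(w_x/w_y)$. Then
\[
{\cal D}(h)=(\det w)^2\det\big(e^{-h\sigma}+\tilde Be^{-h\sigma}\tilde B\big),\qquad {\cal D}(0)=|\det(B+a+iw)|^2 .
\]
The $h$-dependent determinant equals $\det(1+L_hL_h^T)$ with $L_h=e^{h\sigma/2}\tilde Be^{-h\sigma/2}$. Since $L_{-h}=L_h^T$, it is even in $h$.

Introduce the unitary $O=(1+i\tilde B)(1+\tilde B^2)^{-1/2}$ and the Hermitian contraction $T=\frac12(O\sigma O^*+O^*\sigma O)$. We have ${\cal D}(h)/{\cal D}(0)=\det(\cosh h-T\sinh h)$. Evenness and concavity of the logarithm give
\begin{equation}\label{stiff}
\frac{{\cal D}(h)}{{\cal D}(0)}=\det\big(1+(1-T^2)\sinh^2h\big)^{1/2}\ge(\cosh h)^{\cal T},
\end{equation}
where
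\[
{\cal T}=\tr(1-T^2)=\tfrac14\big\|[O^2,\sigma]\big\|_{HS}^2=\big\|(1-i\tilde B)^{-1}[\tilde B,\sigma](1-i\tilde B)^{-1}\big\|_{HS}^2 .
\]

This is where the spring on the edge is used. For small $t$, all but $C_0t^{1/3}N$ singular values of $B_{xy}$ are at least $t/2$. So all but twice as many singular values of $[\tilde B,\sigma]$ are at least $t$. Also, all but $C_0t^{1/3}N$ singular values of $(1-i\tilde B)^{-1}$ are at least $cw_{\min}/(1+|a|)$. If $4C_0t^{1/3}\le1$, it follows that
\[
{\cal T}\ge cNt^2w_{\min}^4(1+|a|)^{-4}.
\]
The sum of $(\cosh h)^{-{\cal T}/2}$ over all intervals is at most $CN(1+1/{\cal T})$. Hence
\begin{equation}\label{I1}
{\cal I}(a)\le(1+|a|)^4e^{-F(a)+o(N)}\qquad\text{for all }a .
\end{equation}
By Lemma 2 there is $a_0>0$, independent of small $t$, such that $w_{\min}\ge c$ and $|\ln(w_x/w_y)|\le\theta$ when $|a|\le a_0$. For such $a$, every interval meeting ${\cal B}$ has $|h|\ge\theta/3$. Therefore
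\begin{equation}\label{I2}
{\cal I}(a)\le e^{-F(a)-ct^2N+o(N)}\qquad\text{for }|a|\le a_0 .
\end{equation}

\emph{The integral over $a$ and $\zeta$.} By (\ref{crude}), applied to $B$ and to $B+a$,
\[
E(\zeta)\le e^{F(0)+N}(C+|\zeta|)^{2N},\qquad e^{-F(a)}\le e^{-F(0)+N}(C+|a|)^{2N}.
\]
So for a large constant $R_0$, the region $|a|+|\zeta|>R_0$ contributes at most $e^{F(0)-N}$ to (\ref{double}). In the remaining region there are two cases.

If $|a|\le a_0$, apply (\ref{var}) to one factor $E(\zeta)$ with centre $0$, and to the other with centre $a$. By (\ref{I2}) the integrand is at most $e^{F(0)-ct^2N+o(N)}$.

If $|a|>a_0$, apply (\ref{var}) to both factors with centre $a/2$. By (\ref{I1}) the integrand is at most
\[
\exp\big\{2F(a/2)-F(a)-N|a|^2/4+o(N)\big\}.
\]
The function $\phi(u)+u^2/2$ is strictly convex. For small $t$, Lemma 2 therefore bounds this expression by $e^{F(0)-cN+o(N)}$. Since $e^{F(0)}\le Z_B$, the first inequality in (\ref{main}) follows.

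\emph{The lower bound.} We claim that $J^{2N}\Pi^B_J(\chi)$ is nondecreasing in $J$ when $\chi\ge0$. In (\ref{kr}) this is clear for $J^{2N}p_u$. Given $Mu=0$, we have $M=M_u+JH'$, where the conditional mean $M_u$ does not depend on $J$. At site $x$, the matrix $H'$ acts on $u_x^\perp$ as a GOE matrix with off-diagonal variance $1/N$, plus an independent scalar of variance $2/(3N)$. The same holds at $y$.

Let $R$ be the inverse of $M$ on $u^\perp$, and let $R_z$ be its compression to $u_z^\perp$. The generator of the Gaussian perturbation $H'$, applied to $(\det'M)^2$, multiplies it by
\[
2\E_{H'}(\tr RH')^2-\E_{H'}\tr(RH')^2=\frac1{3N}\sum_{z\in S}\big(7\tr R_z^2+(\tr R_z)^2\big)\ge0 .
\]
The resulting polynomial is nonnegative at singular $M$ too, by continuity. This proves the claim.

Choose $J\in[1-\delta/2,1)$ with $J^{-2}\le e^{c_1/2}$. By Lemma 2, a maximizer for $F_J(0)$ has $|w|\ge c$. So $F_J(0)\le F(0)-c(J^{-2}-1)N$, and Lemma 1 gives $Z_B(J)\le Z_B/2$ for large $N$. Integrating the second formula in (\ref{d2}) from $J^2$ to $1$ yields
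\[
\tfrac12Z_B\le\frac3N\,e^{c_1N/2}\,\Pi_1^B(r_x^4+r_y^4).
\]
This is the second inequality in (\ref{main}). \hfill$\square$

\medskip
The Schur complement $B_S$ is complex, whereas Lemma 4 concerns real matrices. They are connected by an averaging identity of Hua's type \cite{Hua}. Let $U=U_1+iU_2$ be a Haar unitary matrix of size $m=2N$, with $U_1,U_2$ real. Then $X=U_2U_1^{-1}$ is real symmetric. For real symmetric $L$,
\[
(L+X)U_1=\Re[(L-i)U]=(1+L^2)^{1/2}\Re(U_LU),
\]
where $U_L$ is unitary. By Haar invariance, $\E|\det U_1\det(L+X)|=c_m|\det(L+i)|$, where $c_m=\E|\det U_1|$. Pointwise, the same formula gives
\begin{equation}\label{point}
|\det U_1\det(L+X)|\le|\det(L+i)| .
\end{equation}
Put $\Gamma=\Im B_S$ and take $L=\Gamma^{-1/2}(\Re B_S+H_S)\Gamma^{-1/2}$. We obtain
\begin{equation}\label{hua}
Z_{B_S}=c_m^{-1}\,\E_U|\det U_1|\,Z_B,\qquad B=\Re B_S+\Gamma^{1/2}X\Gamma^{1/2}.
\end{equation}

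Let $\hat Q$ be the law of $U$ and the disorder outside $S$, weighted by $|D_S\det U_1|Z_B$. Differentiate (\ref{hua}) twice in the direction $vv^T$, as (\ref{picrude}) allows, and use (\ref{d1}) and (\ref{d2}). Given the disorder, the mean of $(v\cdot\psi_S)^4$ is $3(v^TY_{SS}v)^2$. Fourth powers of linear forms span all quartic forms. Hence, for every quartic form $\chi$,
\begin{equation}\label{mix}
\langle\chi(\psi_x,\psi_y)\rangle_\epsilon=6\int\frac{\Pi_1^B(\chi)}{Z_B}\,d\hat Q .
\end{equation}

We check that Lemma 4 applies to $B$ except with $\hat Q$-probability $e^{-c_tN^2}$. The singular values of $U_1$ are $|\cos(\vartheta_j/2)|$, where $e^{i\vartheta_j}$ are the eigenvalues of $U^TU$. By phase invariance the $\vartheta_j$ have uniform mean density. Jensen's inequality thus gives $c_m\ge2^{-m}$. Also, the mean number of singular values of $U_1$ below $2t^{1/3}$ is at most $Ct^{1/3}N$.

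A function on $U(m)$ that is $\Lambda$-Lipschitz in Hilbert--Schmidt norm exceeds its mean by $s$ with probability at most $e^{-cms^2/\Lambda^2}$ \cite{MM}. Apply this to the sum of a piecewise linear cutoff over the singular values of $U_1$. It shows that $X$ is $(Ct^{1/3},t^{-1/3})$-small except with Haar probability $e^{-c_tN^2}$. By (\ref{point}), the conditional density of $U$ under $\hat Q$ is at most $1/c_m\le2^m$. By (\ref{hua}), the outside disorder has the same law under $\hat Q$ as under $Q_\epsilon$. Lemma 3 and the rules for sums and products now show that $B-A_{SS}$ is $(C_0t^{1/3},C_0t^{4/3})$-small with the stated probability, where $C_0=C_0(K)$.

We can now prove part (a). Take $\theta^2=\gamma/(6K)$. Outside ${\cal B}$ we have $(r_x^2-r_y^2)^2\le2\theta^2(r_x^4+r_y^4)$. Insert (\ref{main}) into (\ref{mix}), and use (\ref{picrude}) for the exceptional $B$. For large $N$, every edge satisfies
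\begin{equation}\label{edge}
\begin{gathered}
\big\langle|\psi_x|^4+|\psi_y|^4\big\rangle_\epsilon\ge e^{-c_1N/2},\\
\big\langle(|\psi_x|^2-|\psi_y|^2)^2\big\rangle_\epsilon\le3\theta^2\big\langle|\psi_x|^4+|\psi_y|^4\big\rangle_\epsilon .
\end{gathered}
\end{equation}
The first line was used to absorb an error $O(e^{-c_1N})$ in the second. Both hold uniformly in $n$ and in $0<\epsilon\le t^2$.

Apply the spectral gap to the function $x\mapsto|\psi_x|^2$:
\[
\gamma\Big(\sum_x|\psi_x|^4-\frac{|\psi|^4}n\Big)\le\sum_{\langle x,y\rangle}(|\psi_x|^2-|\psi_y|^2)^2 .
\]
By (\ref{edge}) the mean of the right side is at most $\frac\gamma2\langle\sum_x|\psi_x|^4\rangle_\epsilon$. This proves (\ref{deloc}).

For the rest of part (a), fix such an $N\ge t^{-2}$ and let constants depend on $t$ and $N$. The graph is connected, so the first line of (\ref{edge}) gives $\langle\sum_x|\psi_x|^4\rangle_\epsilon\ge cn$. Given the disorder, the mean of $|\psi|^4$ is at most $3(nN\rho(\epsilon))^2$. Therefore (\ref{deloc}) implies
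\[
\langle\rho(\epsilon)^2\rangle_\epsilon\ge c .
\]
To pass to the first moment, apply $1+3s\ge4^s$, valid on $[0,1]$, to $s=\epsilon^2/(\lambda_j^2+\epsilon^2)$. With (\ref{wegner}) this gives
\[
\big\langle2^{nN\epsilon\rho(\epsilon)}\big\rangle_\epsilon\le Z(2\epsilon)/Z(\epsilon)\le e^{CnN\epsilon}.
\]
If $nN\epsilon\ge1$, Jensen's inequality gives $\langle2^{\rho(\epsilon)}\rangle_\epsilon\le C$. Hence $\Sigma'(\epsilon)\ge\langle\rho^2\rangle_\epsilon^2/\langle\rho^3\rangle_\epsilon\ge c$. The upper bound on $\Sigma'$ is (\ref{wegner}).

Finally take $\epsilon=1/(nN)$. If $\lambda_*>b\epsilon$, then $\rho(\epsilon)\le2\rho(b\epsilon)/b$. So
\[
c\le\langle\rho(\epsilon)\rangle_\epsilon\le C/b+C\,Q_\epsilon(\lambda_*\le b\epsilon)^{1/2},
\]
and the last probability is bounded below for a large constant $b$. Moreover $dQ_0/dQ_\epsilon\ge e^{-\Phi}$, where $\Phi=nN\int_0^\epsilon\rho(s)\,ds\ge0$. By (\ref{wegner}), $\langle\Phi\rangle_\epsilon\le C$. Markov's inequality transfers the lower bound to $Q_0$. This completes the proof of (a).

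We turn to part (b), with the original convention on constants. Put $g_*=\delta^2/8$, so that $\mu+1/\mu\ge2+4g_*$. Call a site $x$ \emph{soft} if $\mu+H_x$ has an eigenvalue below $g_*$. We first show that soft sites are rare.

Take $S=\{x\}$ and condition on a Schur complement $B=B_S$ that satisfies the conclusion of Lemma 3. For small $t$ and $a=\pm g_*$, Lemma 2 gives $F(a)\le F(0)+N(a/\mu+g_*^2/8)$. Choose the sign of $a$ to be that of $\zeta-1/\mu$. Then (\ref{var}) gives
\[
e^{-N\zeta^2/2}E(\zeta)\le\exp\big\{F(0)-Ng_*|\zeta-1/\mu|+\tfrac58Ng_*^2+o(N)\big\}.
\]
Since $Z_B\ge e^{F(0)}$, the event $|\zeta_x-1/\mu|>g_*$ has conditional probability at most $e^{-3Ng_*^2/8+o(N)}$.

Off this event, softness forces $W_x$ to have an eigenvalue below $-2-2g_*$. That has unweighted probability at most $e^{-Ng_*^2}$ \cite{DS}. By Cauchy--Schwarz and (\ref{var}) with $a=0$, its weighted contribution is at most $e^{-Ng_*^2/2+o(N)}$. Together with Lemma 3, this shows that $x$ is soft with probability at most $e^{-Ng_*^2/4}$, conditionally on the disorder at distance two or more. Any $k$ sites contain at least $k/(K+1)$ pairwise non-adjacent ones. Hence
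\begin{equation}\label{rare}
Q_\epsilon(k\text{ given distinct sites are all soft})\le e^{-c_2Nk},\qquad c_2=\frac{g_*^2}{4(K+1)} .
\end{equation}

Fix sites $x,z$, and eliminate by Schur's formula all non-soft sites other than $x$ and $z$. Let $\kappa=Kt/g_*\le1/2$. The Neumann series shows that the effective hopping between two remaining sites at graph distance $d$ has norm at most $\kappa^d$. Iterating Schur's formula on the remaining sites gives the self-avoiding expansion
\begin{equation}\label{saw}
\|G_{xz}\|\le\sum_{k\ge0}\ \sum_{x=x_0,\ldots,x_k=z}\ \prod_{j<k}\kappa^{d(x_j,x_{j+1})}\prod_{j\le k}\|G^{(j)}\| .
\end{equation}
Here the $x_j$ are distinct, and $x_1,\ldots,x_{k-1}$ are soft. The matrix $G^{(j)}$ is the diagonal block at $x_j$ of the inverse of $A+H+i\epsilon$ with the sites $x_0,\ldots,x_{j-1}$ deleted.

As a function of the disorder at $x_j$, we have $G^{(j)}=(B'+W_{x_j})^{-1}$ with $\Im B'>0$. For a real unit vector $v$, we can write $v^TG^{(j)}v=1/(v^TW_{x_j}v+b)$, with $b$ independent of $v^TW_{x_j}v$. By polarization, the unweighted mean of $\|G^{(j)}\|^{1/2}$ is at most $CN^{9/4}$. By (\ref{tilt}), the $Q_\epsilon$-mean of $\|G^{(j)}\|^{1/4}$, conditionally on all other sites, is at most $C_1^N$ for a constant $C_1>1$.

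The factors with larger index do not depend on the disorder at $x_j$. So we may average over $x_0,x_1,\ldots$ in turn. For any fixed sequence of distinct sites and $0<s\le1/8$ this gives
\[
\Big\langle\prod_{j\le k}\|G^{(j)}\|^{2s}\Big\rangle_\epsilon\le C_1^{8sN(k+1)} .
\]
Choose $s$ with $C_1^{8s}\le e^{c_2}$. Then choose $t$ so small that $\sum_{d\ge1}(K\kappa^s)^d\le1/2$. Raise (\ref{saw}) to the power $s$ term by term, and use Cauchy--Schwarz with (\ref{rare}). The result is
\begin{equation}\label{fm}
\sum_z\big\langle\|G_{xz}\|^s\big\rangle_\epsilon\le2C_1^{8sN}.
\end{equation}

Now fix $N$. Since $\tr Y_{xx}=\epsilon\sum_z\|G_{xz}\|_{HS}^2$, we have $\langle(\tr Y_{xx})^{s/2}\rangle_\epsilon\le C\epsilon^{s/2}$. By (\ref{wegner}), $\langle(\tr Y_{xx})^{3/2}\rangle_\epsilon\le C$. H\"older's inequality gives $\Sigma'(\epsilon)\le C\epsilon^\alpha$ with $\alpha=s/6$. Finally, by Jensen's inequality,
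\[
\frac{\ln2}2\,Q_0(\lambda_*\le\epsilon)\le\Big\langle\frac12\sum_j\ln\Big(1+\frac{\epsilon^2}{\lambda_j^2}\Big)\Big\rangle_0\le\ln\frac{Z(\epsilon)}{Z(0)}\le Cn\epsilon^{1+\alpha}.
\]
This proves (\ref{nocusp}), and with it the theorem.

The order in which $t$ and $N$ were chosen matters. If no site is eliminated, (\ref{saw}) holds with nearest-neighbour steps, with $\kappa=t$ and with no softness condition. Suppose that $Kt^{1/4}C_1^N\le1/2$. Taking the power $1/4$ then bounds $\sum_z\langle\|G_{xz}\|^{1/4}\rangle_\epsilon$ uniformly, so (\ref{nocusp}) holds for \emph{every} $\mu>0$. In particular, uncoupled sites have no cusp at any finite $N$. On an expander the cusp is a collective effect, and it is destroyed either by raising the mass or by weakening the springs.

Several questions remain open. The edge estimate (\ref{edge}) holds on every graph of bounded degree, but boxes in $\mathbb Z^d$ have no uniform spectral gap, so part (a) does not cover them. We have not treated strong coupling or the window $|\mu-1|<\delta$. Nor have we shown that the unregularized complexity $\Sigma(0)$ becomes singular as a function of $\mu$.

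\end{document}
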